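# SPLIT CUT PROOFS FOR LOT-SIZING AND MIXING INEQUALITIES

Claude

*Autonomous unpublished manuscript*

Cook, Kannan and Schrijver observed that each $(l,S)$ inequality of an uncapacitated lot-sizing problem with $m$ periods can be derived with at most $m$ split cuts. We show that $m-2$ cuts can be necessary, although logarithmically many rounds of cuts suffice. Our main results concern the mixing inequalities, which play the same role when production comes in batches of size $C$. The split rank of a mixing inequality with $n$ terms was known to lie between $\log_2(n+1)$ and $n$. For every $n$ we give integral data for which it is exactly $n$. The integer variables in this example need only the values $0,1,2$, but the data are doubly exponential in $n$. Neither feature can be improved substantially. For integral data the worst-case split rank is $\Theta(\min\{n,\log n+\log\log C\})$, and if the integer variables are bounded by 0 and 1, the rank is $\Theta(\log n)$ for all rational data.

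## 1. Introduction

Many classes of cutting planes for mixed integer programs were found by arguments special to one model. Cook, Kannan and Schrijver [5] proposed a common system in which such arguments can be carried out and compared. Let $P$ be a rational polyhedron in integer variables $x$ and continuous variables $y$. An inequality is a *split cut* for $P$ if, for some integral $c$ and integer $k$, it holds at all points of $P$ with $cx\le k$ or $cx\ge k+1$.

There are two ways to measure a derivation in this system. Its *length* is the number of split cuts that are added, one after another, until the desired inequality is implied. Alternatively, we may add all split cuts at once, obtaining the *split closure* $P^{(1)}$, and repeat this to get $P^{(2)},P^{(3)},\dots$. The *rank* of an inequality over $P=P^{(0)}$ is the least $k$ for which it is valid for $P^{(k)}$.

As an illustration, it is noted in [5, Section 4.3] that the lot-sizing inequalities of Bárány, Van Roy and Wolsey [2] need at most one split cut per integer variable. We ask how far a bound of this kind can be improved, both for that model and for lot-sizing in batches [14]. The basic polyhedron for the latter is the *mixing polyhedron* of Günlük and Pochet [12],

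$$P=\{(x,y)\in\mathbb R^n\times\mathbb R \mid y\ge0,\ \ y+Cx_i\ge b_i\ \ (i=1,\dots,n)\},\tag{1}$$

where $0=b_0<b_1<\dots<b_n<C$ are rational. Its $x$-integral points satisfy the *mixing inequality*

$$y+\sum_{i=1}^n(b_i-b_{i-1})x_i\ge b_n .\tag{2}$$

For 0–1 variables, (2) is also known as a star inequality [1], and is a standard tool for probabilistic constraints [13].

The best bounds we know of are the following. The upper bound is due to Dash and Günlük [9], who showed that it is attained for $n=2$, and the lower bound is due to Dey [10]. All logarithms are to base 2.

**Theorem 1.** *The rank of* (2) *over* (1) *is at least $\lceil\log(n+1)\rceil$ and at most $n$.* □

We close this exponential gap. The upper bound is attained for every $n$. On the other hand, the lower bound is correct up to a constant factor whenever the data are integers with polynomially many digits. For the uncapacitated model with positive demands, we find the exact length and rank of the nontrivial $(l,S)$ inequalities.

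Large lower bounds for split cuts were previously known for other families of polyhedra; see Cornuéjols and Li [6] and Dash and Dubey [8] for rank, and Dash [7] for length. Bhardwaj and Narayanan [3] give polynomial upper bounds for pure integer problems in fixed dimension. For lot-sizing, Dey and Shah [11] prove an exponential lower bound on the size of branch-and-bound trees.

Section 2 states the theorems on mixing, Section 3 contains their proofs, and Section 4 treats the lot-sizing models.

## 2. The rank of mixing inequalities

A single split may combine two inequalities with many terms each. This is the obstacle to improving Dey's bound, and it already appears for $n=3$.

**Example 1.** Let $C=4$ and $b=(1,2,3)$. Splits on $x_2$ and on $x_3-x_1$ give
$$y+2x_2\ge2\qquad\text{and}\qquad y+2x_1+2x_3\ge3 .$$
The mixing inequality $y+x_1+x_2+x_3\ge3$ follows from the first when $x_1-x_2+x_3\ge1$, and from the second when $x_1-x_2+x_3\le0$. So it has rank 2.

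This derivation uses the equal spacing of the $b_i$. When the $b_i$ grow quickly enough, no choice of splits saves even one round.

**Theorem 2.** *Let $b_1=16^n$, let $b_{i+1}=b_i^2$ for $1\le i<n$, and let $C\ge2b_n$ be an integer. Then* (2) *has rank exactly $n$ over* (1).

*Moreover, $n$ rounds are needed even if the bounds $0\le x_i\le2$ are added, $y$ is declared integer, and each split closure is followed by the rounding operation of* [5].

The numbers in Theorem 2 have exponentially many digits. The next result shows that this is unavoidable. Let $P_{\rm I}$ be the convex hull of the $x$-integral points of $P$.

**Theorem 3.** *If $C$ and the $b_i$ in* (1) *are integers, then $P^{(k)}=P_{\rm I}$ for some*
$$k\le\min\bigl\{\,n,\ \ 6\lceil\log(n+1)\rceil+7\log(2\log C+4)+18\,\bigr\}.$$

It is also essential in Theorem 2 that the variables may take a third value.

**Theorem 4.** *Over $P\cap\{0\le x\le 1\}$, the rank of* (2) *is at least $\lceil\log(n+1)\rceil$ and at most $O(\log(n+1))$. The implied constant does not depend on the rational numbers $C,b_1,\dots,b_n$.*

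Theorems 1–3 determine the worst case up to a constant factor.

**Corollary 5.** *For integers $C>n\ge2$, the largest number of split closures needed to reach $P_{\rm I}$, over all integral $b$ in* (1), *is*
$$\Theta\bigl(\min\{n,\ \log n+\log\log C\}\bigr).$$

**Remarks.** (i) Dash and Günlük also prove the bound $n-1$ for mixing inequalities of the second type, in which $(C-b_n)x_1$ is added to the left side of (2). This too is attained. Setting $x_1=0$ and translating $y$ gives (1) and (2) with $n-1$ terms and data $b_i-b_1$, which can be chosen as in Theorem 2.

(ii) Theorem 2 concerns the exact derivation of (2). The point that we exhibit after $n-1$ rounds violates it by 1, which is very small compared with $b_n$.

## 3. Proofs of Theorems 2, 3 and 4

We use two facts from [5, Theorem 3, Lemma 5 and their proofs]. The split closure of a rational polytope $Q$ is a rational polytope defined by finitely many split cuts. Also, $F^{(k)}=F\cap Q^{(k)}$ for each face $F$ of $Q$.

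We also use the following observation. Suppose an affine map $\Phi$ sends a polyhedron $R$ into a polyhedron $Q$, and expresses the integer variables of $Q$ as integral affine functions of those of $R$. Composing a split cut for $Q$ with $\Phi$ gives a split cut for $R$, so
$$\Phi(R^{(k)})\subseteq Q^{(k)}\quad\text{for all }k.\tag{3}$$
In particular, adding constraints or variables does not increase the rank of an inequality.

The first proof follows the method of Chvátal, Cook and Hartmann [4] in maintaining a family of points that survive successive closures. Our points are indexed by subsets of the terms, and each round costs at most one term.

**Proof of Theorem 2.** The upper bound is in Theorem 1. For the lower bound, let $Q_0$ consist of the points of $P$ with
$$y\le C,\qquad 0\le x_i\le2\ \ (1\le i\le n),\qquad |x_i-x_{i-1}|\le1\ \ (2\le i\le n).$$
Regard all $n+1$ variables as integer, and let $Q_t$ be the Chvátal closure of the split closure of $Q_{t-1}$. Each $Q_t$ is a rational polytope containing the integral points of $Q_0$.

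The rounding operation of [5] lowers the right side $\delta$ of an inequality with integral coefficients to a number no smaller than $\lfloor\delta\rfloor$. It is therefore no stronger than the Chvátal closure. So it suffices to find a point of $Q_{n-1}$ that violates (2).

Let $e$ be the unit vector of the variable $y$, and let $u_j\in\{0,1\}^n$ have ones in its first $j$ positions. The points
$$p_0=(\mathbf 1,0),\qquad p_j=(\mathbf 1-u_j,\ b_j),\qquad p_j'=(\mathbf 1+u_j,\ 0)\qquad(j=1,\dots,n)$$
are integral points of $Q_0$. Inequality (2) is tight at $p_0,\dots,p_n$, and
$$p_j'=2p_0-p_j+b_je.\tag{4}$$
For $A\subseteq\{1,\dots,n\}$ and $j\in A$, define
$$w^A_j=\frac1{2n}\prod_{1\le i<j,\ i\notin A}\frac1{b_i},\qquad q^A=\Bigl(1-\sum_{j\in A}w_j^A\Bigr)p_0+\sum_{j\in A}w^A_jp_j .$$
Thus $q^A$ is a convex combination in which $p_0$ has weight at least $\frac12$. Since (2) is tight at $q^A$, the case $t=n-1$ of the following claim proves the theorem.

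*Claim.* If $0\le t\le n-1$ and $|A|>t$, then $q^A-8^{\,n-1-t}e\in Q_t$.

*Proof of claim.* First let $t=0$. The $x$-coordinates of $q^A$ lie in $[\frac12,1]$, so $Cx_i\ge b_i$ for each $i$. Since $b_j=16^n\prod_{1\le i<j}b_i$, its $y$-coordinate is at least $16^n/(2n)\ge8^{n-1}$. Hence $q^A-8^{n-1}e\in Q_0$.

Now let $t\ge1$, and write $Q=Q_{t-1}$ and $T=2\cdot8^{n-1-t}$. Then $T\ge2$ and $4T\le b_1$. By induction,
$$q^B-4Te\in Q\quad\text{for }B=A\text{ and for each }B=A\setminus\{i\}.\tag{5}$$
We show that $q^A-Te$ is in the split closure of $Q$.

Suppose instead that it violates a split cut $f\ge0$. As $f$ is nonnegative at the $p_j$, it is nonnegative at $q^A$. So its $y$-coefficient is positive, and we may take that coefficient to be 1. Then
$$f(q^A)<T,\qquad f(p_0)<2T.\tag{6}$$
Write the split as $\pi\le0$ or $\pi\ge1$, where $\pi$ is an integral affine function. There are $\alpha,\beta\ge0$ such that
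$$f+\alpha\pi\ge0\quad\text{and}\quad f+\beta(1-\pi)\ge0\quad\text{on }Q.\tag{7}$$
This is linear programming duality for a side of the split that meets $Q$. For a side that does not, any large multiplier will do, since $Q$ is compact.

By (7), $f\ge-\min\{\alpha,\beta\}$ on $Q$. At the point $q^A-4Te$ this gives
$$\alpha,\beta>3T.$$
At the three integral points $p_0,\ p_0+e,\ p_0+2e$ of $Q$ we have $f<2T+2\le3T$. So (7) forces $\pi\in\{0,1\}$ at all three, and hence $\pi$ does not involve $y$. Replacing $\pi$ by $1-\pi$ if necessary, we may assume that $\pi(p_0)=0$.

Let $g=f+\alpha\pi$. This function is nonnegative on $Q$, has $y$-coefficient 1, and agrees with $f$ at $p_0$. By (5),
$$g(q^B)\ge4T\quad\text{for }B=A\text{ and for each }B=A\setminus\{i\}.\tag{8}$$
In particular $g(q^A)>f(q^A)$, so $\pi(p_i)\ge1$ for some $i\in A$. Choose the least such $i$. From $g(p_i')\ge0$ and (4) we obtain
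$$\alpha\le g(p_i)\le2g(p_0)+b_i\le2b_i .$$

Put $B=A\setminus\{i\}$ and let $j\in B$. If $j<i$, then $g(p_j)\le f(p_j)$ and $w_j^B=w_j^A$. If $j>i$, then $w^B_j=w^A_j/b_i$, and the second inequality in (7) gives
$$g(p_j)\le f(p_j)+\alpha\bigl(1+f(p_j)/\beta\bigr)\le2b_i\bigl(1+f(p_j)\bigr).$$
In both cases $w_j^Bg(p_j)\le2w_j^A(1+f(p_j))$. Therefore
$$g(q^B)\le f(p_0)+2\sum_{j\in A}w_j^A\bigl(1+f(p_j)\bigr)\le2f(q^A)+1<4T,$$
contradicting (8). So $q^A-Te$ lies in the split closure of $Q$.

Finally, let $f\ge0$ be a Chvátal cut for this split closure. Then $f$ has integral coefficients and $f(q^A-Te)>-1$. If its $y$-coefficient is positive, it follows that $f(q^A-(T-1)e)\ge0$. Otherwise the same conclusion follows from $f(q^A)\ge0$. So $Q_t$ contains both $q^A$ and $q^A-(T-1)e$, and hence also $q^A-\frac T2e$. □

For the upper bounds we allow the right sides of (1) to vary. Dividing $y$ and $b$ by $C$, we may assume that $C=1$. Put $x_0=0$, $x_{n+1}=1$ and $\lambda_j=x_{j+1}-x_j$, so that $\lambda_0+\dots+\lambda_n=1$. For a rational vector $a=(a_0,\dots,a_n)$, let
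$$M(a)=y-\sum_{j=0}^na_j\lambda_j=y+\sum_{i=1}^n(a_i-a_{i-1})x_i-a_n,$$
$$P(a)=\{(x,y)\mid y+x_i\ge a_i\ \ (i=0,\dots,n)\}.$$

The *gaps* of $a$ are $\delta_0=a_0+1-a_n$ and $\delta_i=a_i-a_{i-1}$ for $i\ge1$. Call $a$ *admissible* if all its gaps are nonnegative. The residues of the $a_j$ on the circle $\mathbb R/\mathbb Z$ are then called the *points* of $a$; there are as many points as positive gaps. Let $\rho(a)$ be the rank of $M(a)\ge0$ over $P(a)$.

We use three elementary rules.

*Weakening.* If $a'\le a$ are admissible, then $P(a)\subseteq P(a')$. So $M(a')\ge0$ has rank at most $\rho(a')$ over $P(a)$.

*Splitting.* Let $c\in\mathbb Z^{n+1}$ and $\alpha,\beta\ge0$. Then
$$M(a-\alpha c)=M(a)+\alpha\,c\lambda,\qquad M(a-\beta(\mathbf 1-c))=M(a)+\beta(1-c\lambda).\tag{9}$$
So if both left sides are nonnegative on a polyhedron, $M(a)\ge0$ is a split cut for it.

*Rotation.* The substitution $y'=y+x_1$, $x_i'=x_{i+1}-x_1$ is unimodular on the integer variables. It carries $P(a)$ and $M(a)$ to the corresponding objects for $(a_1,\dots,a_n,a_0+1)$. So we may rotate the gaps cyclically without changing $\rho$. We may also add a constant to all entries of $a$.

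By a *dyadic length* we mean one of the numbers $1,\frac12,\frac14,\dots$. For a dyadic length $\beta$, a *$\beta$-rounding* of $a$ is obtained by fixing $\theta\in[0,1)$ and applying the map $t\mapsto\beta\lfloor t/\beta+\theta\rfloor$ to every entry.

This map is nondecreasing and commutes with adding multiples of $\beta$. So it preserves admissibility and does not increase the number of points. If the points lie in an arc of dyadic length $D\ge\beta$, the new points lie in an arc of the same length.

**Lemma 6.** *Let $a$ and $a'$ be admissible, with $a'\le a-\beta\mathbf 1$ for a dyadic length $\beta$. Then $M(a')$ is a convex combination of functions $M(a'')$, where each $a''$ is a $\beta$-rounding of $a'$ and $a''\le a$.*

**Proof.** There are finitely many $\beta$-roundings of $a'$. Each is at most $a'+\beta\mathbf 1$, and their average over $\theta$ is $a'$. Also, $M(a')$ depends affinely on $a'$. □

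Say that $a$ has *resolution* $L$, where $L\ge 0$ is an integer, if for some dyadic length $D$ its points lie in an arc of length $D$ and its entries are multiples of $2^{-L}D$. Part (i) of the next lemma is the bound of Dash and Günlük.

**Lemma 7.** *Let $a$ be admissible.*

(i) *If $a$ has $N$ points, then $\rho(a)\le N-1$.*

(ii) *If $a$ has resolution $L$, then $\rho(a)\le L+1$.*

**Proof.** (i) If $N=1$, then $M(a)\ge0$ is one of the inequalities defining $P(a)$. Otherwise, rotate so that $\delta_0>0$ and $\delta_h>0$ for some $h\ge1$. Let $c$ be the incidence vector of $\{h,\dots,n\}$. The vectors
$$a-\delta_hc\qquad\text{and}\qquad a-\delta_0(\mathbf 1-c)\tag{10}$$
are admissible, are at most $a$, and have $N-1$ points. Apply (9) and induction.

(ii) If $L=0$, there are at most two points and (i) applies. Otherwise let $\gamma=2^{-L}D$, and let $c_j\in\{0,1\}$ be the parity of $a_j/\gamma$. Then $a-\gamma c$ and $a-\gamma(\mathbf 1-c)$ arise by rounding the entries down to even and to odd multiples of $\gamma$, respectively. Both are admissible and at most $a$. Up to an additive constant, both have resolution $L-1$. Again apply (9) and induction. □

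Lemma 7(ii) removes one binary digit per round. The next lemma uses splits with large coefficients to remove either half of the points or about a third of the digits in four rounds.

**Lemma 8.** *Let $a$ be admissible, with $N$ points in an arc of dyadic length $D$. Let $\sigma>0$ be rational, and let $\beta\le\sigma^2/(6D)$ be a dyadic length. Then $\rho(a)\le\rho(a^*)+4$ for some admissible $a^*$ of one of the following kinds.*

(i) *The points of $a^*$ are points of $a$, and there are at most $N/2$ of them.*

(ii) *The points of $a^*$ form a run of consecutive points of $a$ in which successive points are less than $\sigma$ apart.*

(iii) *The entries of $a^*$ are multiples of $\beta$, and it has at most $N$ points, lying in an arc of length $D$.*

**Proof.** Consider a largest gap of $a$ and another gap of size at least $\sigma$. They divide the points into two groups. We first show that
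$$\rho(a)\le\rho(a^*)+2,\tag{11}$$
where $a^*$ either has one of the two groups as its set of points, or is of kind (iii).

Rotate so that the two gaps are $\delta_0$ and $\delta_h$, in either order. The largest gap is at least $1-D$, so
$$\delta_0,\delta_h\ge\sigma,\qquad (a_{h-1}-a_0)+(a_n-a_h)+\sigma\le D.\tag{12}$$
One split derives $M(a)\ge0$ from the inequalities of the two vectors (10). A rotation interchanges the roles of these vectors and preserves (12). So it suffices to show that, for the first of them, say $\bar a$, the inequality $M(\bar a)\ge 0$ has rank at most $\rho(a^*)+1$ over $P(a)$ for a suitable $a^*$.

Let $a^-=(a_0,\dots,a_{h-1},a_{h-1},\dots,a_{h-1})$. This vector is admissible, is at most $a$, and has one of the two groups as its points. Put $\alpha=\sigma/2$, and for $\theta\in[0,1)$ define
$$c^\theta_j=0\quad(j<h),\qquad c^\theta_j=\lfloor(a_j-a_h)/\alpha+\theta\rfloor\quad(j\ge h).$$
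The average over $\theta$ of the finitely many vectors $a^-+\alpha c^\theta$ is $\bar a$. So it suffices to derive each inequality $M(a^-+\alpha c^\theta)\ge0$. By (9), it follows by one split from $M(a^-)\ge0$ and $M(a')\ge0$, where
$$a'=a^--\beta\mathbf 1+(\alpha+\beta)c^\theta .$$

For $j\ge h$ we have $c_j^\theta\le2D/\sigma+1\le3D/\sigma$, and hence $\beta c_j^\theta\le\sigma/2$. Thus
$$(\alpha+\beta)c^\theta_j\le a_j-a_h+\sigma\le a_j-a_{h-1}.$$
It follows that $a'\le a-\beta\mathbf 1$ and, by (12), that $a'_n-a'_0\le D$. The entries of $a'$ are nondecreasing, and equal entries of $a$ give equal entries of $a'$. So $a'$ is admissible and has at most $N$ points, in an arc of length $D$. Its $\beta$-roundings are of kind (iii), and Lemma 6 and weakening give (11).

Now list the points of $a$ in order, starting after a largest gap. Break the list at each gap of size at least $\sigma$, and let $K$ be the piece containing a median point. At most $N/2$ points precede $K$, and at most $N/2$ follow it.

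If there are points before $K$, apply (11) at the gap preceding $K$. If the resulting vector is of kind (i) or (iii), we are done. Otherwise its list of points begins with $K$. If there are points after $K$, apply (11) once more at the gap following $K$. The result is of kind (i) or (iii), or has $K$ as its set of points. □

**Lemma 9.** *Let $a\in\mathbb Q^{n+1}$ be admissible, with its points in an arc of dyadic length $D$. Let $\sigma$ be rational with $0<\sigma\le D$, and suppose that at most one positive gap is smaller than $\sigma$. Then*
$$\rho(a)\le6\lceil\log(n+1)\rceil+7\log\bigl(2\log(D/\sigma)+4\bigr)+18 .$$

**Proof.** Put $\nu=\lceil\log(n+1)\rceil$ and $L_0=2\log(D/\sigma)+4$. We repeatedly replace $a$ by the vector $a^*$ of Lemma 8.

At first we use the given $\sigma$ and the largest permitted $\beta$. A step of kind (i) preserves the hypotheses. A step of kind (ii) leaves at most two points, so that $\rho\le1$, and we stop. A step of kind (iii) gives a vector of resolution $\log(D/\beta)\le L_0$.

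From then on the current vector has some resolution $L$, with an associated arc length $D$. If $L\le2\nu+9$ we stop, and Lemma 7(ii) gives $\rho\le2\nu+10$. Otherwise we use
$$\ell=\lfloor(L+\nu)/3\rfloor,\qquad \sigma=2^{-\ell}D,\qquad\beta=2^{-2\ell-3}D .$$
A step of kind (i) keeps the resolution. After a step of kind (ii), the points lie in an arc of length $2^{\nu-\ell}D\le D$, giving resolution $L'=L+\nu-\ell$. A step of kind (iii) gives resolution $L'=2\ell+3$. In the last two cases,
$$L'-(2\nu+9)\le\tfrac23\bigl(L-(2\nu+9)\bigr).$$

Altogether there are at most $\nu$ steps of kind (i) and at most $2+\log L_0/\log\frac32$ other steps. Each costs four rounds. Since $4/\log\frac32<7$, the bound follows. □

**Proof of Theorem 3.** Günlük and Pochet [12] showed that $P_{\rm I}$ is defined by $y\ge0$ together with the mixing inequalities of both types for all nonempty subsets $I$ of the rows $1,\dots,n$.

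After scaling, each of these is $M(a)\ge0$ for an admissible $a\le(b_0,\dots,b_n)/C$. Indeed, for $j\ge\min I$, let $Ca_j$ be the largest $b_i$ with $i\in I$ and $i\le j$. For $j<\min I$, let $Ca_j$ be $0$ for the first type and $b_{\max I}-C$ for the second.

All positive gaps of $a$ are at least $1/C$. Now apply weakening, Lemma 7(i), and Lemma 9 with $D=1$ and $\sigma=1/C$. □

**Proof of Corollary 5.** The upper bound is Theorem 3, and Theorem 1 gives the lower bound $\log(n+1)$.

Let $k=\min\{n,\lfloor\frac12(\log\log C-1)\rfloor\}$, and suppose $k\ge1$. Then $C\ge2\cdot16^{k2^{k-1}}$, so we may choose $k$ of the $b_i$ as in Theorem 2 and the others arbitrarily. Fixing the variables of the other rows at 1 leaves the polyhedron of Theorem 2. By (3), at least $k$ closures are needed. The larger of the two lower bounds has the required order. □

The lower bound in Theorem 4 comes from the next lemma, which we use again in Section 4. Its rank bound is the halving argument of Dey [10]. Counting connected components gives the bound on length.

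**Lemma 10.** *Let $p_0,\dots,p_k$ be $x$-integral points of a rational polytope $Q$, and let $r$ be a direction whose integer variables are zero. Call an inequality* opposing *if its slack decreases along $r$. Suppose that each opposing inequality in a given finite description of $Q$ is tight at no more than one $p_j$.*

*If an opposing inequality is tight at all the $p_j$, then its rank is at least $\lceil\log(k+1)\rceil$, and every derivation of it has length at least $k$.*

**Proof.** Consider a finite system of inequalities satisfied by the $p_j$. Call a nonempty set $J$ of these points *blocked* if some opposing inequality of the system is tight throughout $J$. If $J$ is not blocked, its barycenter can be moved a little along $r$ without violating the system. The resulting point violates every opposing inequality that is tight on $J$. In particular, the system can imply the desired inequality only if the set of all $k+1$ points is blocked.

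Suppose an opposing split cut for the system is tight on $J$. Divide $J$ according to the two sides of the split. Moving along $r$ does not change sides, so each nonempty part is already blocked. Thus $J$ is a union of at most two blocked sets.

Initially, blocked sets have one element. One closure at most doubles their largest size, which proves the rank bound. For the length, join two points by an edge when they form a blocked set. This graph has $k+1$ components at the start and one at the end, and each cut reduces their number by at most one. □

**Proof of Theorem 4.** For the lower bound, add the constraint $y\le C$ and apply Lemma 10 with $r=-e$ and the points $p_0,\dots,p_n$ defined in the proof of Theorem 2.

For the upper bound, scale so that $C=1$. For admissible $a=(a_0,\dots,a_k)$ with $k\le n$, let $\rho^\circ(a)$ be the rank of $M(a)\ge0$ over $Q=P(a)\cap\{0\le x\le1\}$. Clearly $\rho^\circ(a)\le\rho(a)$. In this proof only $\delta_1,\dots,\delta_k$ are called gaps. By (3), we may delete the rows and variables belonging to zero gaps.

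Suppose $\delta_h\ge\sigma>0$, and let $\beta$ be the dyadic length with $\sigma/(2n)<\beta\le\sigma/n$. Define
$$a'_j=a_j-\beta\quad(j<h),\qquad a'_j=a_j-\beta-\delta_h+(j-h)\beta\quad(j\ge h).$$
Then $a'$ is admissible and $a'\le a-\beta\mathbf 1$. With $\pi=\sum_{i>h}(1-x_i)$, we have
$$M(a')=M(a)+\delta_h(1-x_h)+\beta(1-\pi).\tag{13}$$
Let $s$ be the largest value of $\rho^\circ$ on $(a_0,\dots,a_{h-1})$, on $(a_h,\dots,a_k)$, and on the $\beta$-roundings of $a'$. We claim that
$$\rho^\circ(a)\le s+2.\tag{14}$$

On the face $x_h=0$ of $Q$ we have $y\ge a_h$ and $M(a)\ge M(a_h,\dots,a_k)$. On the face $x_h=1$, $\pi=0$ we have $M(a)=M(a_0,\dots,a_{h-1})$. So $M(a)\ge0$ on the corresponding faces of $Q^{(s)}$. By Lemma 6 and (13), it also holds at the points of $Q^{(s)}$ with $x_h=1$ and $\pi\ge1$. The split on $\pi$ therefore proves it on the face $x_h=1$ of $Q^{(s+1)}$. The split on $x_h$ then gives (14).

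Call a gap *large* if it exceeds $4n$ times the smallest gap. Suppose there are $W\ge1$ large gaps, and let $\sigma$ be a median one. As in Lemma 8, break the list of entries at all gaps of size at least $\sigma$, and apply (14) on each side of the piece containing a median entry. At a cost of at most four rounds, we reach one of the following.

* A sublist with at most half of the entries. Its smallest gap has not decreased, so it has at most $W$ large gaps.
* A sublist whose gaps are all smaller than $\sigma$. It has at most $W/2$ large gaps.
* A $\beta$-rounding. Its positive gaps are at least $\beta$, and each gap has grown by less than $2\beta$. A gap that was at most $\sigma$ is now less than $(2n+2)\beta\le4n\beta$. So there are at most $W/2$ large gaps.

Each step halves the number of entries or the number of large gaps, and increases neither. After $O(\log(n+1))$ steps there is no large gap. If only one entry remains, the rank is 0. Otherwise Lemma 9 applies with $\sigma$ the smallest gap and $D/\sigma\le8n^2$, and bounds the remaining rank by $O(\log(n+1))$. □

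## 4. Examples

### 4.1. Uncapacitated lot-sizing

Let $d_1,\dots,d_m$ be positive rational demands, and write $d_{st}=d_s+\dots+d_t$. With set-up variables $x_t$ and production variables $y_t$, the usual relaxation is
$$\sum_{i\le t}y_i\ge d_{1t}\ \ (t<m),\qquad\sum_{i\le m}y_i=d_{1m},\qquad0\le y_t\le d_{tm}x_t,\qquad0\le x_t\le1.\tag{15}$$
For $S\subseteq\{1,\dots,l\}$, the $(l,S)$ inequality of [2] is
$$\sum_{t\le l,\ t\notin S}y_t+\sum_{t\in S}d_{tl}x_t\ge d_{1l}.\tag{16}$$
For $l=m$ it follows from (15), and for $1\in S$ it follows from the single split cut $x_1\ge1$. The remaining cases have an exact answer.

**Theorem 11.** *Suppose the demands are positive, $1\le l<m$ and $S\subseteq\{2,\dots,l\}$. Then a shortest derivation of* (16) *from* (15) *has exactly $|S|$ split cuts, and the rank of* (16) *is exactly $\lceil\log(|S|+1)\rceil$.*

**Proof.** If $S=\emptyset$, then (16) belongs to (15). Otherwise let $h$ be a median of $S$, and let $S'$ and $S''$ consist of the elements of $S$ below and above $h$. Split on $\pi=x_h+\sum_{t\in S'}x_t$.

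If $\pi\le0$, then $x_t=y_t=0$ on $S'\cup\{h\}$, so (16) agrees with the $(l,S'')$ inequality. If $\pi\ge1$, then (16) follows by adding $d_{hl}\pi\ge d_{hl}$ and nonnegativity constraints to the $(h-1,S')$ inequality. Both upper bounds follow by induction.

For the lower bounds, define a point $p_j$ for each $j\in S\cup\{l+1\}$ by
$$x_1=x_j=x_{l+1}=1,\qquad y_1=d_{1,j-1},\qquad y_j=d_{jm},$$
with all other coordinates zero. These $|S|+1$ points satisfy (15), and (16) is tight at each of them. Let $r$ decrease $y_1$ and increase $y_{l+1}$ at the same rate, so that (16) is opposing.

There are three kinds of opposing constraints in (15). The demand constraint of a period $t\le l$ is tight at $p_j$ only if $j=t+1$. The constraint $y_{l+1}\le d_{l+1,m}x_{l+1}$ is tight only at $p_{l+1}$. The constraint $y_1\ge0$ is tight at none of the points. So Lemma 10 applies. □

Taking $l=m-1$ and $S=\{2,\dots,m-1\}$ shows that the bound of $m$ cuts in [5] is within two of the best possible.

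### 4.2. Lot-sizing with constant batches

Suppose that $z_t$ full batches of size $C$ are produced in period $t$, and that the initial stock $y$ is a variable. The relaxation is
$$y+C(z_1+\dots+z_t)\ge d_{1t}\ \ (t=1,\dots,m),\qquad y\ge0,\qquad z\ge0.\tag{17}$$
Take $C$ and $b$ from Theorem 2 with $n=m$, and let $d_{1t}=(t-1)C+b_t$. The unimodular substitution $x_t=z_1+\dots+z_t-(t-1)$ identifies the polytope $Q_0$ of that proof with a subset of (17) on which $0\le z_t\le2$. By (3), the mixing inequality for (17) has rank exactly $m$, even if at most two batches are allowed per period.

In the other direction, let $R$ be any rational polyhedron. Let $Y$ be an affine function, and let $X_1,\dots,X_n$ be integral affine functions of the integer variables. Suppose that $Y\ge0$ and $Y+CX_i\ge b_i$ on $R$, with integral data as in (1). By (3) and Theorem 3, the resulting mixing inequalities have rank $O(\log(n+1)+\log\log C)$ over $R$. In particular, for (17) with integral data having polynomially many digits, the mixing inequalities have rank $O(\log m)$, with either general or 0–1 batch variables.

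For length, Lemma 10 shows that (2) needs at least $n$ split cuts, and polynomially many suffice by [9]. We do not know whether linearly many always suffice.
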